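# Newton Step Sizes That Ignore the Data: A Sharp Analysis of the SCORE Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GGN-SCORE method of Adeoye and Bemporad damps each Newton step by the factor $\alpha/(1+M\eta)$, where $M$ and $\eta$ are the self-concordance constant and the Newton decrement of the *regularizer alone*. We ask when a step size that never looks at the data can work for all data. For separable, even regularizers whose curvature does not increase away from the origin, we determine all such step sizes. Self-concordance makes $1+M\eta$ a sharp bound on the majorization constant of reweighted least squares. As a result, the full-batch method converges on every least-squares problem, from every starting point, for every $\alpha\in(0,2)$. For $\alpha\le1$ we prove an iteration bound that depends on the data, the dimension and the regularization weight only through the size of the solution. A lower bound, valid for every data-blind rule that always converges, matches it up to one logarithm. For the Fair penalty, the cost of ignoring the data is cubic rather than linear dependence on the size of the solution and the starting point.

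## 1 Introduction

This paper concerns damped Newton methods for regularized regression, where a convex loss $g$ carries the data and a separable regularizer $h$ does not. The undamped method can diverge on such problems, and the usual remedies all consult the data. A line search evaluates the objective. The analytic step size of Nesterov and Nemirovskii [1] and its descendants [2, 3, 4] measure the length of the Newton direction. The constant step of [5] is set by the variation of the Hessian over the initial sublevel set.

The GGN-SCORE algorithm of Adeoye and Bemporad [6] does none of this. Its step size is
$$
\rho(\theta)=\frac{\alpha}{1+M\eta(\theta)},\qquad \eta(\theta)=\big\langle\nabla h(\theta),\nabla^2h(\theta)^{-1}\nabla h(\theta)\big\rangle^{1/2}, \tag{1}
$$
where $M$ is the self-concordance constant of $h$. This looks like the classical damping factor, but the classical argument does not apply. The quantity $\eta$ need not vanish at the solution, and the step need not stay in the Dikin ellipsoid. The analysis in [6, Theorem 4.1] is local, builds $\alpha$ from bounds on the Jacobian and the residuals, and gives an error recursion with leading coefficient larger than one. The experiments there use a fixed $\alpha\in(0,1]$. The framework has since been carried over to proximal methods [7] and to two-layer networks [8]. To our knowledge, nobody has asked whether a rule of this kind can be correct for all data at once.

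In this paper we answer that question for linear models, full batches, and regularizers shaped like the usual smoothed sparsity penalties. We characterize the data-blind rules that always converge, and show that (1) has exactly the right form. We then prove a global iteration bound and show that no such rule improves on it by more than a logarithmic factor. The known bounds for damped Newton methods on these problems involve the initial objective gap [1, 2], the initial sublevel set [4, 5], or the spectrum of the loss Hessian [9]. Ours involves none of them. The closest in spirit is [10], which obtains a bound in terms of the norm of the solution for ridge-regularized problems, by continuation in the regularization weight.

We use two ideas from earlier work. The first is the quadratic majorant behind reweighted least squares [11, 12]. It is known to give convergence of half-quadratic methods for relaxation factors in $(0,2)$ [13], and closed-form line searches [14]. In those works the majorant replaces the Hessian or is evaluated along the search direction. What is new here is its link to the Newton decrement of $h$, and the necessity of the resulting step-size condition. The second idea comes from infeasible-start Newton methods [15, §10.3], where a step of size $\rho$ multiplies a linear residual by $1-\rho$. It suggested our potential function.

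Section 2 sets up the problem. Section 3 characterizes the convergent rules, Section 4 gives the complexity bounds, and Section 5 works out examples. All proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Notation and Basic Assumptions

We consider
$$
\min_{\theta\in\mathbb R^n}\ \mathcal L(\theta):=\underbrace{\sum_{i=1}^N\ell_i\big((J\theta)_i\big)}_{g(\theta)}+\lambda\underbrace{\sum_{j=1}^n r_j(\theta_j)}_{h(\theta)},\qquad\lambda>0. \tag{2}
$$
For $\gamma\ge1$, let $\mathcal G_\gamma$ be the set of all such losses $g$, with any $N$, any $J\in\mathbb R^{N\times n}$, and any $\ell_i\in C^2(\mathbb R)$ satisfying $1\le\ell_i''\le\gamma$. These losses need not be self-concordant. Up to additive constants, $\mathcal G_1$ consists of the least-squares losses $\frac12\|J\theta-y\|^2$.

**Assumption 1 (shape).** Each $r_j\in C^2(\mathbb R)$ is even, $r_j(0)=0$, and $r_j''$ is positive and nonincreasing on $[0,\infty)$.

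**Assumption 2 (self-concordance).** Each function $(r_j'')^{-1/2}$ is $M$-Lipschitz, where $M>0$.

For $C^3$ functions, Assumption 2 is the usual condition $|r_j'''|\le2M(r_j'')^{3/2}$. Write $\omega(t)=t-\ln(1+t)$. The basic example is the *Fair penalty* $r_j(t)=\omega(M|t|)/M^2$, a smoothed absolute value. Further examples appear in Section 5.

Under Assumption 1, $\mathcal L$ is coercive and strictly convex. We denote its minimizer by $\theta^*$ and its minimum by $\mathcal L^*$. With $H(\theta)=\nabla^2h(\theta)$, we write
$$
\|z\|_\theta=\langle z,H(\theta)z\rangle^{1/2},\qquad \|z\|_\theta^*=\langle z,H(\theta)^{-1}z\rangle^{1/2},
$$
$$
D(\theta',\theta)=h(\theta')-h(\theta)-\langle\nabla h(\theta),\theta'-\theta\rangle .
$$
The local norm at the origin is denoted by $\|\cdot\|_\circ$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Blind Newton Schemes

Since the model in (2) is linear, the generalized Gauss-Newton matrix equals the Hessian. Full-batch GGN-SCORE is therefore the iteration
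$$
\theta_{k+1}=\theta_k+\rho_k\delta_k,\qquad \delta_k=-\nabla^2\mathcal L(\theta_k)^{-1}\nabla\mathcal L(\theta_k), \tag{3}
$$
with $\rho_k=\rho(\theta_k)$ given by (1).

**Definition 2.1.** Fix $h$. A *blind rule* is a continuous map $\rho:\mathbb R^n\to(0,2)$ that depends on $\theta$ only through $r_1(\theta_1),\dots,r_n(\theta_n)$, or equivalently through $|\theta_1|,\dots,|\theta_n|$. It is *$\gamma$-safe* if (3), with $\rho_k=\rho(\theta_k)$, converges to $\theta^*$ for every $g\in\mathcal G_\gamma$, every $\lambda>0$ and every $\theta_0$.

Rule (1) is blind for every $\alpha\in(0,2)$.

## 3 Safe Step Sizes under Self-concordant Regularization

Let $w_j(t)=r_j'(t)/t$, with $w_j(0)=r_j''(0)$. These are the weights of reweighted least squares. Define
$$
\kappa(\theta)=\max_j\frac{w_j(\theta_j)}{r_j''(\theta_j)} .
$$
This function is continuous, $\kappa\ge1$, and $\kappa(0)=1$. The first lemma is classical.

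**Lemma 3.1** ([11, 12]). *Under Assumption 1, $D(\theta+z,\theta)\le\frac12\kappa(\theta)\|z\|_\theta^2$ for all $\theta,z\in\mathbb R^n$.*

**Theorem 3.2.** *Let Assumption 1 hold. A blind rule $\rho$ is $\gamma$-safe if and only if*
$$
\kappa(\theta)\rho(\theta)<2\quad\text{and}\quad\gamma\rho(\theta)\le2\qquad\text{for all }\theta. \tag{4}
$$
*If (4) holds, $\mathcal L(\theta_k)$ is nonincreasing. If (4) fails, then (3) has an orbit of period two for some $g\in\mathcal G_\gamma$.*

The next lemma explains why the decrement of the regularizer is relevant.

**Lemma 3.3.** *Under Assumptions 1 and 2,*
$$
\kappa(\theta)\le1+M\max_j\frac{|r_j'(\theta_j)|}{r_j''(\theta_j)^{1/2}}\le1+M\eta(\theta).
$$
*For the Fair penalty, $\kappa(\theta)=1+M\|\theta\|_\infty$ and $\eta(\theta)=\|\theta\|_2$.*

**Theorem 3.4.**

*(i) Let Assumptions 1 and 2 hold, and let $\alpha\in(0,2)$. Rule (1) is $\gamma$-safe if and only if $\alpha\gamma\le2$. In particular, it converges on every least-squares problem.*

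*(ii) Let $\varphi:[0,\infty)\to(0,2)$ be continuous. The rule $\rho=\varphi(M\eta)$ is $1$-safe for all regularizers satisfying Assumptions 1 and 2 if and only if $\varphi(s)<2/(1+s)$ for all $s\ge0$.*

**Remark 1.** The range $\alpha<2$ cannot be enlarged. For the Fair penalty with $n=1$ and $g=0$, iteration (3) with rule (1) is exactly $\theta_{k+1}=(1-\alpha)\theta_k$.

**Remark 2.** Since the guarantee holds for all data, each mini-batch step decreases the objective of its own batch. This does not imply convergence to $\theta^*$, because using one batch for both gradient and Hessian biases the direction [16].

## 4 Data-independent Complexity

We now take $g\in\mathcal G_1$ and measure an instance by two numbers:
$$
\tau=\max\{2,\ M\|\theta_0\|_\circ,\ M\|\theta^*\|_\circ\},\qquad R=1+M\eta(\theta^*).
$$
Both are determined by $h$, $\theta_0$ and $\theta^*$. For comparison, we also analyze a rule that is not blind,
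$$
\rho_k=\frac1{1+M\|\delta_k\|_{\theta_k}}. \tag{5}
$$
This is the step size of [2], with $h$ taken as the self-concordant part of the objective.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and let $g\in\mathcal G_1$, $\lambda>0$ and $\varepsilon\in(0,\frac12]$. The iterates (3) satisfy*
$$
\mathcal L(\theta_k)-\mathcal L^*\le\varepsilon\big(\mathcal L(\theta_0)-\mathcal L^*\big)\qquad\text{and}\qquad M\|\theta_k-\theta^*\|_{\theta^*}\le\varepsilon
$$

*(i) for all $k\ge C\alpha^{-1}R\,\big(\tau^2\ln\tau+\ln\frac1\varepsilon\big)$, under rule (1) with $\alpha\in(0,1]$;*

*(ii) for all $k\ge C\big(\tau\ln\tau+\ln\frac1\varepsilon\big)$, under rule (5).*

**Remark 3.** The classical damped Newton method [1], run with the constant $M/\sqrt\lambda$ that $\mathcal L$ inherits from $h$, admits no such bound. Its steps satisfy $\|J(\theta_{k+1}-\theta_k)\|<\sqrt\lambda/M$. Halving $\|J(\theta-\theta^*)\|$ therefore takes at least $M\|J(\theta_0-\theta^*)\|/(2\sqrt\lambda)$ steps, which is unbounded for fixed $\tau$ and $R$.

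Both terms in part (i) are necessary for every safe blind rule.

**Theorem 4.2.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$ be an integer and let $\Lambda\in[S,S^2]$. There is a regularizer on $\mathbb R^{2S^2+1}$ that satisfies Assumptions 1 and 2 with $M=1$, and for which the following holds.*

*For every $1$-safe blind rule and every $\varepsilon\in(0,\frac1{10}]$, there are a least-squares problem and a starting point with $\tau\le6S$ and $R\le6\Lambda$ such that*
$$
\mathcal L(\theta_k)-\mathcal L^*>\varepsilon\big(\mathcal L(\theta_0)-\mathcal L^*\big)\qquad\text{for all }k\le c\,\Lambda\big(S^2+\ln\tfrac1\varepsilon\big).
$$
*When $\Lambda=S$, the regularizer is the Fair penalty.*

**Remark 4.** For the Fair penalty, $R\le1+\tau$. The best worst-case iteration count of a safe blind rule is thus of order $\tau^3+\tau\ln\frac1\varepsilon$, up to a factor $\ln\tau$ in the first term. Rule (1) with $\alpha=1$ achieves this. Rule (5) reads one data-dependent number per iteration and needs only $O(\tau\ln\tau+\ln\frac1\varepsilon)$ iterations.

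## 5 Examples

**Regularizers covered.** Ridge regularization satisfies both assumptions for any $M$. The pseudo-Huber function plus a positive multiple of $t^2$ satisfies them for some $M$. Another example is the self-concordant variant of the pseudo-Huber function from [17], which after rescaling reads
$$
r(t)=s-1-\ln\frac{1+s}2,\qquad s=\sqrt{1+t^2}.
$$
Here $(r'')^{-1/2}=\sqrt{s^2+s}$. The square of its derivative in $t$ is $1-(3s+1)/(4s^3)$, so $M=1$.

**The plain pseudo-Huber function.** The function $r(t)=\sqrt{1+t^2}-1$, used in the experiments of [6], satisfies Assumption 1 but is not globally self-concordant. At $\theta=(t,0,\dots,0)$ we have $\kappa=1+t^2$ and $\eta=|t|(1+t^2)^{1/4}$. Hence $\kappa\rho\to\infty$ under rule (1). By Theorem 3.2, the method cycles on some least-squares problem, whatever $\alpha\in(0,2)$ and $M$ are chosen. For $\alpha=M=1$ this already happens at $t=5$, where $\kappa\rho>2.1$. The same theorem shows that $\rho=\alpha/(1+\|\theta\|_\infty^2)$ is a $1$-safe replacement.

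**Cross-entropy.** No blind rule converges on all logistic regression problems. Two samples with feature vector $(a,0,\dots,0)$ and opposite labels give $g(\theta)=\ell(\theta_1)$, where $\ell(t)=2\ln(2\cosh\frac{at}2)$. Then $\ell'(t)/(t\ell''(t))=\sinh(at)/(at)$. Fix $t>0$ so small that $\kappa\rho<2$ at $(t,0,\dots,0)$. For large $a$, equation (12) below has a solution $s>0$, and $\lambda=1/s$ gives an orbit of period two.

**The shape assumption.** The function $r(t)=t^2/2+t^4/12$ satisfies Assumption 2 but not Assumption 1. Take $g(\theta)=\frac12(\theta-y)^2$, $\lambda=1$ and $\theta_0=0$. Rule (1) gives $\theta_1=\alpha y/2$, so $\mathcal L(\theta_1)/\mathcal L(\theta_0)\to\infty$ as $y\to\infty$. Self-concordance alone therefore does not give descent for any $\alpha$.

## 6 Conclusion

For regularizers shaped like smoothed sparsity penalties, a Newton step size can be chosen without looking at the data. The SCORE rule has the largest form permitted among functions of the regularizer's decrement. With $\alpha=1$, its worst-case complexity on least-squares problems is optimal among safe blind rules up to a logarithm.

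Two questions remain open. We do not know whether the factor $\ln\tau$ in Theorem 4.1(i) can be removed. We also do not know whether rule (1) always converges, non-monotonically, for self-concordant regularizers on $\mathbb R^n$ that violate Assumption 1.

## References

[1] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[2] Q. Tran-Dinh, A. Kyrillidis and V. Cevher. Composite self-concordant minimization. *J. Mach. Learn. Res.* 16, 2015.

[3] T. Sun and Q. Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. *Math. Program.* 178, 2019.

[4] S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik and M. Takáč. A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate. *NeurIPS*, 2022.

[5] S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

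[6] A. D. Adeoye and A. Bemporad. SCORE: approximating curvature information under self-concordant regularization. arXiv:2112.07344.

[7] A. D. Adeoye and A. Bemporad. Self-concordant smoothing for large-scale convex composite optimization. arXiv:2309.01781.

[8] A. D. Adeoye, P. Petersen and A. Bemporad. Regularized Gauss-Newton for optimizing overparameterized neural networks. arXiv:2404.14875.

[9] K. Fountoulakis and J. Gondzio. A second-order method for strongly convex $\ell_1$-regularization problems. *Math. Program.* 156, 2016.

[10] U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

[11] P. J. Huber. *Robust Statistics*. Wiley, 1981.

[12] J. de Leeuw and K. Lange. Sharp quadratic majorization in one dimension. *Comput. Statist. Data Anal.* 53, 2009.

[13] M. Allain, J. Idier and Y. Goussard. On global and local convergence of half-quadratic algorithms. *IEEE Trans. Image Process.* 15, 2006.

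[14] C. Labat and J. Idier. Convergence of conjugate gradient methods with a closed-form stepsize formula. *J. Optim. Theory Appl.* 136, 2008.

[15] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[16] J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367.

[17] D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15, 2021.

[18] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

## A Useful Results

In this appendix, Assumptions 1 and 2 hold with $M=1$. Parts (a) and (b) of the first lemma are standard [18, §5.1]. We include their proofs because we assume only $C^2$ regularity.

**Lemma A.1.** *For any $\theta,\theta^*\in\mathbb R^n$, put $x=\theta-\theta^*$, $v=\nabla h(\theta)-\nabla h(\theta^*)$, $D=D(\theta,\theta^*)$ and $\psi=\langle v,x\rangle\ge D$. Then:*

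*(a) if $a=\|z\|_\theta<1$, then $D(\theta+z,\theta)\le\omega(-a)\le a^2/(2(1-a))$;*

*(b) $\omega(\|x\|_{\theta^*})\le D$, $\ \omega(\|v\|_\theta^*)\le D$, and $\|x\|_\theta\le\sqrt\psi+\psi$;*

*(c) $\|z\|_\theta\le\|z\|_\circ$, $\ D\le\frac12\|x\|_\circ^2$, and $|\langle v,z\rangle|\le\sqrt{2D}\,\|z\|_\circ$ for all $z$;*

*(d) $\|x\|_\theta^2\le\psi+4\|\theta^*\|_\circ^2$;*

*(e) $1+\eta(\theta)\le2(1+\eta(\theta^*))(1+D)$.*

*Proof.* Assumption 2 gives, for all $\theta,z$, all $j$ and all $s\ge0$,
$$
1-s\|z\|_\theta\le\Big(\frac{r_j''(\theta_j)}{r_j''(\theta_j+sz_j)}\Big)^{1/2}\le1+s\|z\|_\theta. \tag{6}
$$
We also use
$$
0\le D(\theta+z,\theta^*)=D+\langle v,z\rangle+D(\theta+z,\theta). \tag{7}
$$

(a), (b) Insert (6) in $D(\theta+z,\theta)=\int_0^1(1-s)\|z\|^2_{\theta+sz}\,ds$. This gives (a) and, with base point $\theta^*$, the first bound in (b). The second bound follows from (7) and (a) with $z=-H(\theta)^{-1}v/(1+\|v\|_\theta^*)$. For the third, (6) gives $\psi=\int_0^1\|x\|_{\theta-sx}^2\,ds\ge\|x\|_\theta^2/(1+\|x\|_\theta)$, and we solve for $\|x\|_\theta$.

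(c) The first two bounds follow from $H(\theta)\preceq H(0)$. Then (7) gives $0\le D+s\langle v,z\rangle+\frac12s^2\|z\|_\circ^2$ for all real $s$, which implies the third.

(d) If $|\theta_j|\ge|\theta_j^*|$, then $r_j''\ge r_j''(\theta_j)$ between $\theta_j^*$ and $\theta_j$, so $r_j''(\theta_j)x_j^2\le v_jx_j$. Otherwise $r_j''(\theta_j)x_j^2\le4r_j''(0)(\theta_j^*)^2$. Sum over $j$, using $v_jx_j\ge0$.

(e) By (6), $\eta(\theta)\le\|v\|_\theta^*+(1+\|x\|_{\theta^*})\eta(\theta^*)$. Since $t\le2\omega(t)+\frac12$ for $t\ge0$, part (b) gives $1+\eta(\theta)\le(\frac32+2D)(1+\eta(\theta^*))$. ∎

Now let $g\in\mathcal G_1$, $\lambda=1$, $B=J^\top J$ and $\|z\|_B^2=\langle z,Bz\rangle$. With $x_k=\theta_k-\theta^*$, the objective gap is
$$
V_k:=\mathcal L(\theta_k)-\mathcal L^*=\tfrac12\|x_k\|_B^2+D(\theta_k,\theta^*).
$$
Its first term can be arbitrarily large for fixed $\tau$. To remove it, we subtract a shrinking copy of the initial error. For a vector $z_0$ to be chosen later, define
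$$
\pi_k=\prod_{i<k}(1-\rho_i),\qquad z_k=\pi_kz_0,\qquad e_k=x_k-z_k,\qquad b_k=\|z_k\|_\circ,
$$
$$
E_k=\tfrac12\|e_k\|_B^2+D(\theta_k,\theta^*),\qquad P_k=\sqrt{E_k+b_k^2}+b_k .
$$

**Lemma A.2.** *Suppose that $P_k>0$, $0<\rho_k\le1$ and*
$$
D(\theta_{k+1},\theta_k)\le\tfrac12\rho_k\|\delta_k\|_{\theta_k}^2. \tag{8}
$$
*Then there is $\zeta_k\ge\|\delta_k\|_{\theta_k}$ such that*
$$
P_{k+1}\le P_k-\frac{\rho_k\zeta_k^2}{8P_k},\qquad \zeta_k\ge\frac13\max\Big\{\frac{P_k}{1+P_k},\ \frac{P_k^2}{P_k+2\tau}\Big\}. \tag{9}
$$

*Proof.* We drop the index $k$, mark quantities at step $k+1$ by $+$, and use the notation of Lemma A.1 with $H=H(\theta)$. Put
$$
d=\delta+z,\qquad \nu^2=\|d\|_B^2+\|\delta\|_\theta^2,\qquad \zeta^2=\nu^2+2bP.
$$
Then $e^+=e+\rho d$, and the Newton equation $(B+H)\delta=-Bx-v$ becomes
$$
Bd+H\delta=-Be-v. \tag{10}
$$
By Lemma A.1(c),
$$
|\langle H\delta+v,z\rangle|\le b\big(\nu+\sqrt{2E}\big). \tag{11}
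$$

*Decrease of $P$.* Using (7), (8), $\rho\le1$, (10) and (11) in turn,
$$
\begin{aligned}
E^+-E&=\rho\langle Be,d\rangle+\tfrac12\rho^2\|d\|_B^2+\rho\langle v,\delta\rangle+D(\theta^+,\theta)\\
&\le\rho\langle Be+v,d\rangle-\rho\langle v,z\rangle+\tfrac12\rho\nu^2\\
&=-\tfrac12\rho\nu^2-\rho\langle H\delta+v,z\rangle\\
&\le-\tfrac14\rho\nu^2+\rho b^2+\rho b\sqrt{2E}.
\end{aligned}
$$
The last line uses $b\nu\le\nu^2/4+b^2$. Let $\Phi=E+b^2$. Since $(b^+)^2\le(1-\rho)b^2$, we obtain $\Phi^+-\Phi\le-\frac14\rho\nu^2+\rho b\sqrt{2\Phi}$. By concavity of the square root and $\sqrt\Phi\le P$,
$$
\sqrt{\Phi^+}\le\sqrt\Phi-\frac{\rho\nu^2}{8P}+\frac{\rho b}{\sqrt2}.
$$
Adding $b^+=b-\rho b$ and using $1-1/\sqrt2>1/4$ proves the first part of (9).

*Lower bound on $\zeta$.* If $b\ge P/8$, then $\zeta\ge P/2$, which suffices. Suppose that $b<P/8$, and put $s=(\|e\|_B^2+\psi)^{1/2}$. Then
$$
s^2\ge E=P(P-2b)\ge\tfrac34P^2 .
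$$
In particular $b\le s/6$ and $b\sqrt{2E}\le s^2/4$. Let $\Gamma^2=\|e\|_B^2+\|x\|_\theta^2$. Pairing (10) with $e=x-z$ and using (11),
$$
s^2=-\langle Bd,e\rangle-\langle H\delta,x\rangle+\langle H\delta+v,z\rangle\le\nu\Big(\Gamma+\frac s6\Big)+\frac{s^2}4 .
$$
Lemma A.1(b) gives $\Gamma\le s(1+s)$, and Lemma A.1(d) gives $\Gamma\le s+2\tau$. Hence
$$
\zeta\ge\nu\ge\frac12\max\Big\{\frac s{1+s},\ \frac{s^2}{s+2\tau}\Big\}.
$$
Both fractions increase with $s$, and $s\ge\frac{\sqrt3}2P$. This proves the second part of (9). ∎

## B Missing Proofs

### Proof of Lemma 3.1

The weight $w_j(t)$ is the mean of $r_j''$ over $[0,|t|]$, so it is nonincreasing in $|t|$. Hence, for all $t,t'$,
$$
r_j(t')-r_j(t)=\int_{|t|}^{|t'|}w_j(s)\,s\,ds\le\tfrac12w_j(t)(t'^2-t^2).
$$
Subtracting $r_j'(t)(t'-t)=w_j(t)\,t\,(t'-t)$ leaves $\frac12w_j(t)(t'-t)^2$ on the right. Sum over $j$. ∎

### Proof of Theorem 3.2

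*Sufficiency.* Let $G=\nabla^2g(\theta)$, and let $\delta$ be the Newton direction at $\theta$. At every point, $\nabla^2g\preceq\gamma J^\top J\preceq\gamma G$. Also $\langle\nabla\mathcal L(\theta),\delta\rangle=-\langle\delta,G\delta\rangle-\lambda\|\delta\|_\theta^2$. With Lemma 3.1, this gives
$$
\mathcal L(\theta+\rho\delta)\le\mathcal L(\theta)-\rho\Big(1-\frac{\gamma\rho}2\Big)\langle\delta,G\delta\rangle-\lambda\rho\Big(1-\frac{\kappa\rho}2\Big)\|\delta\|_\theta^2 .
$$
Under (4), both subtracted terms are nonnegative, so the iterates stay in a compact sublevel set. The last term tends to zero along the iterates. It is continuous in $\theta$ and vanishes only at $\theta^*$. Thus $\theta^*$ is the only cluster point.

*Necessity.* Fix $\bar\theta$ and an index $j$ with $t=\bar\theta_j\ne0$. Let $\ell$ be even with $1\le\ell''\le\gamma$, and let $s\ge0$. Take $\lambda=1$ and
$$
g(\theta)=s\,\ell(\theta_j)+\tfrac12\sum_{i\ne j}(\theta_i-\bar\theta_i)^2 .
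$$
This loss lies in $\mathcal G_\gamma$. Indeed, for $s>0$ its first term is the function $u\mapsto s\ell(u/\sqrt s)$ evaluated at $\sqrt s\,\theta_j$.

The step from $\bar\theta$ changes only coordinate $j$. It sends $t$ to $-t$ exactly when
$$
\rho(\bar\theta)\,\frac{s\,\ell'(t)/t+w_j(t)}{s\,\ell''(t)+r_j''(t)}=2. \tag{12}
$$
Both $\mathcal L$ and $\rho$ are invariant under a sign change of coordinate $j$, so in that case the next step returns to $\bar\theta$. It remains to solve (12) when (4) fails.

Suppose that $\kappa(\bar\theta)\rho(\bar\theta)\ge2$. Choose $j$ attaining the maximum in $\kappa(\bar\theta)$. Then $\bar\theta_j\ne0$, because $\rho<2$. With $\ell(u)=u^2/2$, the left side of (12) is at least $2$ at $s=0$ and tends to $\rho(\bar\theta)<2$ as $s\to\infty$. So (12) has a solution.

Suppose instead that $\kappa\rho<2$ everywhere and $\gamma\rho(\bar\theta)>2$. By continuity we may assume $t=\bar\theta_1\ne0$, and we take $j=1$. Choose $\ell$ with $\ell''(t)=1$ and with the mean $\ell'(t)/t$ of $\ell''$ over $[0,|t|]$ so close to $\gamma$ that $\rho(\bar\theta)\ell'(t)/t>2$. The left side of (12) is below $2$ at $s=0$ and above $2$ for large $s$. Again (12) has a solution. ∎

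### Proof of Lemma 3.3

Fix $j$ and $t>0$, and put $a=r_j''(t)^{1/2}$ and $K=r_j'(t)/(ta^2)$. We claim that $K(1-Mat)\le1$. This is clear if $Mat\ge1$. Otherwise Assumption 2 gives
$$
r_j'(t)=\int_0^tr_j''(t-s)\,ds\le\int_0^t\frac{a^2\,ds}{(1-Mas)^2}=\frac{a^2t}{1-Mat},
$$
which proves the claim. Since $Kat=r_j'(t)/a$, the claim reads $K\le1+Mr_j'(t)/a$. The case $t<0$ is symmetric, and the case $t=0$ is trivial. The second inequality holds because $\eta^2=\sum_j(r_j')^2/r_j''$.

For the Fair penalty, $r_j'(t)=t/(1+M|t|)$ and $r_j''(t)=(1+M|t|)^{-2}$. These give the stated formulas. ∎

### Proof of Theorem 3.4

(i) By Lemma 3.3, rule (1) satisfies $\kappa\rho\le\alpha<2$. Its largest value is $\rho(0)=\alpha$. Apply Theorem 3.2.

(ii) Sufficiency follows in the same way. For necessity, take the Fair penalty and $\theta=(s/M,0,\dots,0)$. There $\kappa\rho=(1+s)\varphi(s)$, which must be less than $2$. ∎

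### Proof of Theorem 4.1

Replace $(h,\lambda)$ by $(M^2h,\lambda/M^2)$, and divide $\mathcal L$ by the new weight. This changes neither the iterates nor $\tau$ and $R$, so we may assume $M=\lambda=1$.

Both rules satisfy $\rho_k\le1$ and (8). For rule (1), this follows from Lemma 3.1 and $\kappa\rho\le1$. For rule (5), it follows from Lemma A.1(a) and $\rho_k\|\delta_k\|_{\theta_k}=1-\rho_k$.

If $V_0\le1$, choose $z_0=0$, so that $P_0=\sqrt{V_0}$. Otherwise choose $z_0=x_0$. Then $e_0=0$, $b_0\le2\tau$ and $E_0\le b_0^2/2$. In both cases $P_0\le5\tau$. If some $P_k$ vanishes, then $\theta_k=\theta^*$ and the iteration is stationary from then on, so we assume $P_k>0$. By Lemma A.2, $P_k$ is nonincreasing and
$$
\zeta_k\ge\max\Big\{\frac16,\ \frac{P_k^2}{21\tau}\Big\}\quad\text{if }P_k\ge1,\qquad\qquad \zeta_k\ge\frac{P_k}6\quad\text{if }P_k\le1. \tag{13}
$$

*Rule (1).* Since $D(\theta_k,\theta^*)\le P_k^2$, Lemma A.1(e) gives $\rho_k\ge\alpha/(4R\max\{1,P_k^2\})$. By (9) and (13),
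$$
P_{k+1}\le\Big(1-\frac{c\alpha}{R\tau^2}\Big)P_k\quad\text{if }P_k\ge1,\qquad P_{k+1}\le\Big(1-\frac{c\alpha}R\Big)P_k\quad\text{if }P_k\le1 .
$$
Thus the first index $k_1$ with $P_{k_1}\le1$ is at most $C\alpha^{-1}R\tau^2\ln\tau$. From then on $\rho_k\ge\alpha/(4R)$. Hence both $P_k$ and $\pi_k$ shrink at every later step by the factor $\beta=1-c\alpha/R$ or better.

*Rule (5).* Here $\rho_k\ge1/(1+\zeta_k)$. If $P_k\ge1$, then (13) gives $\rho_k\zeta_k^2\ge\zeta_k/7\ge P_k^2/(147\tau)$. So $P_{k+1}\le(1-c/\tau)P_k$, and $k_1\le C\tau\ln\tau$.

If $P_k\le1$, then $\rho_k\zeta_k^2\ge P_k^2/42$. Moreover, $P_{k+1}\ge0$ and (9) give $\rho_k\|\delta_k\|_{\theta_k}^2\le8$, whence $\|\delta_k\|_{\theta_k}\le9$ and $\rho_k\ge1/10$. After step $k_1$, both $P_k$ and $\pi_k$ therefore shrink by the factor $\beta=1-c$ or better.

*Conclusion.* By the choice of $z_0$, we have $P_{k_1}^2\le\min\{1,V_0\}$ and $\|z_0\|_B^2\le2V_0$. For $k\ge k_1$,
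$$
V_k\le\|e_k\|_B^2+\|z_k\|_B^2+D(\theta_k,\theta^*)\le2P_k^2+2\pi_k^2V_0\le4\beta^{2(k-k_1)}V_0 .
$$
Finally, $\omega(t)\ge t^2/(2+2t)$ and Lemma A.1(b) give $\|x_k\|_{\theta^*}\le\sqrt2P_k+2P_k^2\le4\beta^{k-k_1}$. Both claims follow. ∎

### Proof of Theorem 4.2

The idea is to make one coordinate start at its optimal value, of order $S$, and grow to order $S^3$ while the others converge. During this excursion, a safe blind rule must take very short steps.

*Step 1: the regularizer.* Let $q=S^2$, $n=2q+1$ and $p=\Lambda/S-1\in[0,S]$. Take $r_j(t)=\omega(|t|)$ for $j<n$, and define $r_n$ by
$$
r_n(0)=r_n'(0)=0,\qquad r_n''(t)=\big(1+\max\{|t|-p,0\}\big)^{-2}.
$$
Assumptions 1 and 2 hold with $M=1$, and $p=0$ gives the Fair penalty.

Parametrize the last coordinate by $\theta_n=p-1+SZ$. For $Z\ge\frac12$ and $S\ge4$,
$$
r_n'(\theta_n)=p+1-\frac1{SZ}\ge\frac{p+1}2,\qquad r_n''(\theta_n)=\frac1{(SZ)^2},\qquad \theta_n\le3SZ .
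$$
Hence $\kappa(\theta)\ge\Lambda Z/6$. By Theorem 3.2, every $1$-safe blind rule satisfies
$$
\rho(\theta)\le\frac{12}{\Lambda Z}\le\frac{24}S\qquad\text{whenever }Z\ge\tfrac12. \tag{14}
$$

Given a point $\theta^*$ and a matrix $B\succ0$, we take $\lambda=1$ and
$$
g(\theta)=\tfrac12\|\theta-\theta^*\|_B^2-\langle\nabla h(\theta^*),\theta\rangle .
$$
Up to a constant, this is a least-squares loss with $J=B^{1/2}$, and $\theta^*$ minimizes $\mathcal L$. In the notation of Appendix A, the Newton direction is
$$
\delta=-x+(B+H)^{-1}(Hx-v). \tag{15}
$$
We use families $B=B_\sigma$ for which (15) converges locally uniformly in $\theta$ as $\sigma\to\infty$. Since $\rho$ is continuous, each iterate then converges to the corresponding iterate of the limiting scheme. It suffices to give one instance for each of the two terms in the lower bound, and to use the instance with the larger term.

*Step 2: the term $\Lambda\ln\frac1\varepsilon$.* Let $B_\sigma=\sigma I$, $\theta^*=(0,\dots,0,p-1+S)$ and $\theta_0=(0,\dots,0,p+S)$. Then $\tau\le2S$ and $R\le1+\Lambda$. In the limit $\delta=-x$, so $x_k=\pi_kx_0$, $Z_k\ge1$ and $\rho_k\le12/\Lambda\le\frac12$. Therefore
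$$
\lim_{\sigma\to\infty}V_k/V_0=\pi_k^2\ge e^{-48k/\Lambda}.
$$
For large $\sigma$, we get $V_k>\varepsilon V_0$ for all $k<\frac\Lambda{48}\ln\frac1\varepsilon$.

*Step 3: the instance for the term $\Lambda S^2$.* Consider points whose first $q$ coordinates equal $X-1$, whose next $q$ coordinates equal $Y-1$, and whose last coordinate is given by $Z$. Let $\theta_0$ and $\theta^*$ correspond to $(X,Y,Z)=(2,6,1)$ and $(6,2,1)$. Then $\tau^2\le30S^2$ and $\eta(\theta^*)^2\le26S^2+\Lambda^2$, so $\tau\le6S$ and $R\le6\Lambda$. Put
$$
a=\Big(\frac1{50},\dots,\frac1{50},\frac1S\Big),\qquad B_\sigma=\sigma^{-1}I+\sigma aa^\top .
$$
We have $\langle a,x_0\rangle=0$, and
$$
(B_\sigma+H)^{-1}\to\Pi:=H^{-1}-\frac{H^{-1}aa^\top H^{-1}}{\langle a,H^{-1}a\rangle}.
$$
When $\langle a,x\rangle=0$, we have $\Pi Hx=x$, so the limiting direction is $\delta=-\Pi v$. Equivalently, $H\delta+v+\xi a=0$ and $\langle a,\delta\rangle=0$ for some scalar $\xi$.

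The limiting iterates thus keep the block form and satisfy $\langle a,x\rangle=0$, that is,
$$
Z=1+\frac q{50}(8-X-Y). \tag{16}
$$
In the region $\Omega=\{X,Y\in[\frac32,8],\ Z\ge\frac12\}$, one step reads
$$
X^+=X(1+\rho Xf_1),\qquad Y^+=Y(1+\rho Yf_2),\qquad Z^+=Z(1+\rho Zf_3),
$$
where
$$
f_1=\frac1X-\frac16-\frac\xi{50},\qquad f_2=\frac1Y-\frac12-\frac\xi{50},\qquad f_3=\frac1Z-1-\xi .
$$

*Step 4: tracking the iterates.* All $O(\cdot)$ constants below are absolute. The condition $\langle a,\delta\rangle=0$ prevents $f_1,f_2,f_3$ from being all positive or all negative. In $\Omega$ this forces $|\xi|\le25$, and hence $|f_i|\le26$. By (14), $\rho X$, $\rho Y$ and $\rho Z$ are $O(1/S)$. Therefore
$$
\frac1{X^+}=\frac1X-\frac{\rho f_1}{1+\rho Xf_1}=\frac1X-\rho f_1+O(\rho/S),
$$
and likewise for $Y$ and $Z$. The two combinations
$$
U_1=\frac1X-\frac16-\frac1{50}\Big(\frac1Z-1\Big),\qquad U_2=\frac1Y-\frac12-\frac1{50}\Big(\frac1Z-1\Big)
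$$
satisfy $U_i=f_i-f_3/50$. It follows that $U_i^+=(1-\rho)U_i+O(\rho/S)$. Initially $U_1=\frac13$ and $U_2=-\frac13$.

Suppose that iterates $0,\dots,k-1$ lie in $\Omega$. Since $\sum_{i<k}\rho_i\prod_{i<l<k}(1-\rho_l)\le1$, the accumulated error is $O(1/S)$. For $S_0$ large enough,
$$
\frac1{X_k}=\frac16+\frac{\pi_k}3+\frac1{50}\Big(\frac1{Z_k}-1\Big)+\epsilon_1,\qquad
\frac1{Y_k}=\frac12-\frac{\pi_k}3+\frac1{50}\Big(\frac1{Z_k}-1\Big)+\epsilon_2, \tag{17}
$$
with $|\epsilon_1|,|\epsilon_2|\le0.01$.

We check that iterate $k$ also lies in $\Omega$. One step changes $Z$ by a factor $1+O(1/S)$, so $Z_k\ge\frac13$. Then (17) places $1/X_k$ and $1/Y_k$ in $[\frac16-0.03,\ 0.55]\subset[\frac18,\frac23]$. If $Z_k<\frac12$, then (17) and convexity of $t\mapsto1/t$ give
$$
X_k<\Big(\frac{1-\pi_k}6+\frac{\pi_k}2\Big)^{-1}\le6-4\pi_k,\qquad Y_k<\Big(\frac{1-\pi_k}2+\frac{\pi_k}6\Big)^{-1}\le2+4\pi_k .
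$$
By (16) this implies $Z_k>1$, a contradiction. By induction, all iterates lie in $\Omega$, and (17) holds for all $k$.

*Step 5: counting steps.* By (17), $\pi_k\ge\frac12$ implies $X_k\le3.3$, and $\pi_k\le\frac34$ implies $Y_k\le4.6$. So whenever $\pi_k\in[\frac12,\frac34]$, equation (16) gives $Z_k\ge q/500$, and (14) gives $\rho_k\le6000/(\Lambda q)$.

At every step, $\pi_k-\pi_{k+1}\le\rho_k\le24/S\le0.05$. The first value of $\pi_k$ that is at most $\frac34$ is therefore at least $0.7$. Consequently $\pi_k\ge\frac12$ for all $k\le\Lambda q/30000$.

For these $k$ we have $X_k/6\le0.55$, and the first block alone gives
$$
D(\theta_k,\theta^*)\ge q\Big(\frac{X_k}6-1-\ln\frac{X_k}6\Big)>0.147\,q .
$$
For finite $\sigma$, we have $V_k\ge D(\theta_k,\theta^*)$, while
$$
V_0=D(\theta_0,\theta^*)+\frac{\|x_0\|^2}{2\sigma}\longrightarrow\frac43q .
$$
Since $0.147>\frac1{10}\cdot\frac43$, a sufficiently large $\sigma$ gives $V_k>V_0/10\ge\varepsilon V_0$ for all $k\le\Lambda S^2/30000$. Together with Step 2, this proves the theorem. ∎
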